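# The Optimal Size Exponent of Semidefinite Approximations to Robust Semidefinite Programs with Functional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider strictly feasible robust semidefinite programs with bounded variables, a functional variable, and $p$ parameters in a box. Dividing the box gives an approximate semidefinite program with error $\varepsilon$ whose size is $\varepsilon^{-p}$ times a polynomial in the size and the condition number of the problem. We prove that the exponent $p$ is optimal in the worst case among all semidefinite approximations whose constraints do not depend on the objective. For every $\eta>0$ and every sufficiently small $\varepsilon$, there is a well-conditioned problem of size polylogarithmic in $1/\varepsilon$ for which any such approximation has size at least $\varepsilon^{-(p-\eta)}$. The problem is linear and depends affinely on the parameters. Under the strong exponential time hypothesis, the same exponent is necessary for the running time of deterministic algorithms that are polynomial in the input length, including adaptive ones. We also show that size $O(\varepsilon^{-p/2})$ suffices for each fixed problem, with a constant that cannot be polynomial in the problem size.

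## 1. INTRODUCTION

Many problems in the analysis and design of uncertain linear systems can be written as robust semidefinite programs (robust SDPs). When a Lyapunov matrix or a feedback gain may depend on the uncertain parameter, one of the unknowns is a function. The same structure appears in adjustable robust optimization [1].

The problems studied in this paper have the form

$$
\begin{aligned}
&\text{minimize} && c^Tx\\
&\text{subject to} && F(x,\phi(\theta),\theta)\succeq 0,\quad \forall\theta\in\Theta=[0,1]^p .
\end{aligned}\tag{1}
$$

The unknowns are a vector $x\in[0,1]^n$ and a piecewise continuous function $\phi:\Theta\to[0,1]^{n_\phi}$. The symmetric $m\times m$ matrix $F(x,y,\theta)$ is jointly affine in $(x,y)$ and is a polynomial of degree $d$ in $\theta$.

Problem (1) is usually replaced by an ordinary SDP. One may take $\phi$ to be a polynomial [3] and certify the constraint by sums of squares (SOS) [17]. One may also divide $\Theta$ into subregions. Oishi [13] combined this idea with matrix dilation, and Jennawasin and Oishi [9] combined it with SOS certificates. Their error bounds are linear in the radius of the subregions, so that $O(\varepsilon^{-p})$ subregions give error $\varepsilon$.

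The aim of [9] was to understand the tradeoff between computational cost and conservatism. An error bound for one scheme describes only one side of that tradeoff. It leaves open whether higher degrees, other basis functions, or an entirely different SDP could reduce the exponent $p$.

We show that they cannot, as long as the constraints of the SDP are independent of the objective and its size depends polynomially on the size and the condition number of (1). The lower bound is unconditional and holds for every $p\ge1$. It already holds when $F$ is diagonal and affine in $\theta$. Without $\phi$, such a problem is solved exactly by checking the $2^p$ vertices of $\Theta$, so the whole cost is due to the functional variable. Two further results concern the hypotheses. If the dependence on the problem is unrestricted, the exponent can be halved. If adaptive algorithms are allowed, the exponent $p$ is still necessary for the running time under a standard complexity hypothesis.

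Earlier lower bounds are of several kinds. Optimal rates for particular SOS hierarchies in scalar polynomial optimization were announced in [4]. Scheiderer [16] showed that cones of nonnegative polynomials have in general no exact semidefinite representation. Lee, Raghavendra and Steurer [11] proved superpolynomial lower bounds for general SDP formulations of combinatorial problems, and exponential bounds were obtained recently in [5], [10], [14]. We use the pattern matrices of [11]. We also use the idea, due to [5], that noise turns a positive semidefinite matrix function into a sum of smooth squares and a small remainder; see also [10]. The packing of many discrete choices into a few nonconvex terms has precedents in NP-hardness proofs [12], [15].

To obtain the exact exponent, we must avoid losing a constant factor in it at two places. First, we prove that a certain matrix has positive semidefinite rank nearly equal to its number of columns. Second, we construct a small linear system whose functional variable distinguishes nearly $1/\varepsilon$ values of each parameter, even when every inequality may be violated by $\varepsilon$.

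Section 2 collects preliminaries. Section 3 states and proves the results. Section 4 illustrates them with one parameter, and Section 5 concludes.

## 2. SEMIDEFINITE REPRESENTATIONS AND SUMS OF SQUARES

**Definition 1.** A set $\hat X\subset\mathbb R^n$ has a *semidefinite representation of size $N$* if

$$
\hat X=\{x \mid \exists u:\ (x,u)\in\mathcal A,\ G(x,u)\succeq0\},
$$

where $\mathcal A$ is an affine space and $G$ is an affine function whose values are symmetric $N\times N$ matrices.

Several matrix inequalities are counted by the sum of their orders. Auxiliary variables and linear equations are free. For an SOS formulation, $N$ is the total order of the Gram matrices.

**Proposition 1.** [6] *Let $\hat X$ be nonempty and have a semidefinite representation of size $N$. Then one can assign a matrix $A_x\succeq0$ to each $x\in\hat X$, and a matrix $B_\ell\succeq0$ to each affine function $\ell$ nonnegative on $\hat X$, so that $\ell(x)=\operatorname{tr}A_xB_\ell$. The matrices have a common order at most $N+1$.*

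**Proof.** Replace $\mathcal A$ by the affine hull of the feasible pairs. Restrict $G$ to the range of its value at a relative interior feasible point. The representation is then strictly feasible, and SDP duality gives $\ell(x)=\operatorname{tr}ZG(x,u)+\lambda$ on $\mathcal A$, with $Z\succeq0$ and $\lambda\ge0$. Take $B_\ell=\operatorname{diag}(Z,\lambda)$ and $A_x=\operatorname{diag}(G(x,u),1)$, where $(x,u)$ is any feasible pair. □

We will work with matrix functions on a cube $\{\pm1\}^U$, where $U$ is a finite set. The symbol $\mathbb E$ denotes expectation, with $g$ uniform on the cube. Every function has a Fourier expansion

$$
R(g)=\sum_{S\subset U}\hat R(S)\prod_{i\in S}g_i .
$$

The *noise operator* is defined by $T_tR(g)=\mathbb E_\xi R(g\xi)$ for $t\geq 0$. Here the product is componentwise, and the $\xi_i$ are independent signs with mean $e^{-t}$. This operator multiplies $\hat R(S)$ by $e^{-t|S|}$. It preserves means and the semidefinite order, and it does not increase the $L^1$ norm of a scalar function.

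The next result is Grigoriev's SOS lower bound, with the norm estimate of [11, Section 5].

**Proposition 2.** [7], [11] *Let $r\ge2$ and $L=2r-1$. Define the nonnegative function*

$$
f(\omega)=(\omega_1+\cdots+\omega_L)^2-1,\qquad \omega\in\{\pm1\}^L. \tag{2}
$$

*There is a function $D:\{\pm1\}^L\to\mathbb R$ with $\mathbb ED=1$, $\mathbb E[Df]=-1$ and $|D|\le L^{3/2}$, such that $\mathbb E[Dh^2]\ge0$ for every polynomial $h$ of degree less than $r$.*

We will use only the weaker estimate $|D|\le L^2$.

## 3. THE TRADEOFF BETWEEN SIZE AND ERROR

### 3.1 Construction of an approximate problem

Let $X$ be the set of feasible vectors $x$ of (1). A vector $x\in[0,1]^n$ belongs to $X$ exactly when, for each $\theta$, some $y\in[0,1]^{n_\phi}$ satisfies $F(x,y,\theta)\succeq0$. Indeed, $y$ can then be chosen as a semialgebraic, hence piecewise continuous, function of $\theta$. The set $X$ is compact and convex.

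**Assumption 1.**

(a) There are $x^\circ$ and $\phi^\circ$, within the prescribed bounds, such that $F(x^\circ,\phi^\circ(\theta),\theta)\succeq I$ on $\Theta$.

(b) A number $\kappa\ge1$ satisfies $\|F(x,y,\theta)-F(x,y,\theta')\|\le\kappa\|\theta-\theta'\|_\infty$ for all admissible arguments.

Any problem that is feasible with a uniform positive margin satisfies this assumption after scaling $F$. The number $\kappa$ is a condition number. We measure the problem by

$$
\sigma=m+n+n_\phi+d+\kappa .
$$

**Definition 2.** An *$\varepsilon$-approximation of size $N$* is a set $\hat X$ with a semidefinite representation of size $N$ such that

$$
\Big|\inf_{x\in\hat X}c^Tx-\min_{x\in X}c^Tx\Big|\le\varepsilon\qquad\text{whenever }\|c\|_1\le1 .
$$

The representation may depend on $F$ and $\varepsilon$ in any way, and it need not be efficiently computable. We do not require $\hat X\subset X$. With the division and the bases fixed, the schemes of [9], [13], [17] produce sets of this type.

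We first record the region-dividing bound of [9], [13] in a simple form with explicit constants.

**Proposition 3.** *Under Assumption 1, for each $0<\varepsilon\le1$ there is an $\varepsilon$-approximation $\hat X\subset X$ of size $2n+(m+2n_\phi)\lceil\kappa/(2\varepsilon)\rceil^p$.*

**Proof.** For points $\theta^1,\dots,\theta^J\in\Theta$, put

$$
\hat X=\{x\in[0,1]^n\mid \exists y^1,\dots,y^J\in[0,1]^{n_\phi}:\ F(x,y^j,\theta^j)\succeq\varepsilon I,\ j=1,\dots,J\}. \tag{3}
$$

This set contains $(1-\varepsilon)X+\varepsilon x^\circ$. Hence it is an $\varepsilon$-approximation whenever it is contained in $X$. Divide $\Theta$ into $J=\lceil\kappa/(2\varepsilon)\rceil^p$ equal cubes, and let the $\theta^j$ be their centers. The cubes have radius at most $\varepsilon/\kappa$. By Assumption 1(b), the function equal to $y^j$ on the $j$th cube is feasible. □

### 3.2 A lower bound on the size of an approximate problem

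Our main result shows that the exponent in Proposition 3 cannot be improved.

**Theorem 4.** *For every $p\ge1$ and $\eta>0$, there is a number $b$ with the following property. For every sufficiently small $\varepsilon>0$, there is a problem (1) satisfying Assumption 1, with $F$ diagonal, $d=\kappa=1$ and*

$$
\sigma\le(\log(1/\varepsilon))^b,
$$

*whose $\varepsilon$-approximations all have size at least $\varepsilon^{-(p-\eta)}$.*

For these problems, every fixed power of $\sigma$ is $\varepsilon^{-o(1)}$. Together with Proposition 3, this gives the exact exponent.

**Corollary 5.** *Fix $p\ge1$ and $\alpha\ge0$. The following statement holds if and only if $\alpha\ge p$: there is a constant $C$ such that every problem with $p$ parameters satisfying Assumption 1 has, for every $0<\varepsilon\le1$, an $\varepsilon$-approximation of size at most $C\sigma^C\varepsilon^{-\alpha}$.*

The problem in Theorem 4 grows slowly as $\varepsilon$ decreases. The next theorem shows that no single problem could serve for all $\varepsilon$.

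**Theorem 6.** *For each fixed problem satisfying Assumption 1, there is a constant $C_F$ such that, for every $0<\varepsilon\le1$, the problem has an $\varepsilon$-approximation $\hat X\subset X$ of the form (3) and of size at most $C_F\,\varepsilon^{-p/2}$.*

By Corollary 5, the constant $C_F$ cannot be bounded by a polynomial in $\sigma$.

The adaptive algorithm of [9] refines only those subregions that are active for the given objective, so it is not covered by Definition 2. No lower bound on size alone can cover arbitrary dependence on the objective, since a single optimal point has a trivial representation. We can, however, bound the running time. The strong exponential time hypothesis (SETH) [8] implies that there is no $\gamma>0$ for which satisfiability of formulas in conjunctive normal form with $v$ variables can be decided deterministically in time $2^{(1-\gamma)v}$ times a polynomial in the length of the formula.

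**Theorem 7.** *Assume SETH, and fix $p\ge1$ and $0<\eta<p$. No deterministic algorithm computes the optimal value of (1) within $\varepsilon$ in time $\varepsilon^{-(p-\eta)}$ times a polynomial in the input length. This holds even for rational data satisfying Assumption 1 with $F$ diagonal and $n=d=\kappa=c=1$.*

For this class, (3) is an intersection of $J$ intervals, each found by two small linear programs. The exponent in Theorem 7 is therefore also exact.

### 3.3 A proof of the main theorem

The proof has two steps. We first bound the order of any positive semidefinite factorization of a matrix built from (2). We then realize this matrix through points of, and valid inequalities for, a robust linear program.

We begin with a version of the smoothing idea of [5], with a proof suited to our purpose.

**Lemma 8.** *Let $Q$ be an $N\times N$ matrix function on a cube, with $0\preceq Q\preceq\Lambda I$ and $\mathbb E\operatorname{tr}Q\le N$, where $\Lambda\ge1$. For $0<\gamma<1$ and $\bar\tau>0$, put*

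$$
K=\lceil\log_2(N/\gamma)\rceil,\qquad H=\lceil2\log(\Lambda N/\gamma)\rceil,\qquad t=\frac{\bar\tau}{KH}.
$$

*Then there are $0\le\tau\le\bar\tau$, finitely many $\tau_j\ge0$, and symmetric matrix functions $V_j$ such that*

$$
T_\tau Q=\sum_jT_{\tau_j}(R_j^2)+Q_*,\qquad R_j=T_tV_j, \tag{4}
$$

*where $Q_*\succeq0$, $\ \mathbb E\operatorname{tr}Q_*\le\gamma$, and $\sum_j\mathbb E\|V_j\|_F^2\le2N$.*

**Proof.** We use the following inequality. If $P,P'\succeq0$ and $\ker P'\subset\ker P$, then

$$
\|\sqrt P-\sqrt{P'}\|_F^2\le\operatorname{tr}\,(P\log P-P\log P'-P+P'), \tag{5}
$$

with the convention $0\log0=0$. For scalars this follows from $1-u\le-\log u$ with $u=\sqrt{P'/P}$. For matrices, apply the scalar inequality to each pair of eigenvalues, multiply by the squared inner product of the corresponding unit eigenvectors, and sum.

Put $Q_0=Q$. Suppose that $0\preceq Q_j\preceq\Lambda I$ has been constructed, and let $\mu_j=\mathbb E\operatorname{tr}Q_j$. If $\mu_j\le\gamma$, we stop and put $Q_*=Q_j$.

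Otherwise, consider the entropy $\Phi(P)=\mathbb E\operatorname{tr}(P\log P)$. By Jensen's inequality and the bound $\Lambda$,

$$
\mu_j\log(\mu_j/N)\le\Phi(T_sQ_j)\le\mu_j\log\Lambda\qquad(s\ge0).
$$

This interval has length at most $H\mu_j/2$. Hence there is $h\in\{0,\dots,H-1\}$ such that $P=T_{ht}Q_j$ satisfies

$$
\Phi(P)-\Phi(T_tP)\le\mu_j/2 .
$$

Define $V_j=\sqrt P$, $R_j=T_tV_j$ and

$$
Q_{j+1}(g)=T_tP(g)-R_j(g)^2=\mathbb E_\xi\big(V_j(g\xi)-R_j(g)\big)^2 .
$$

Then $0\preceq Q_{j+1}\preceq\Lambda I$. The mean $R_j(g)$ minimizes the mean squared distance to $V_j(g\xi)$. Moreover, $\ker T_tP(g)\subset\ker P(g\xi)$, because every $\xi$ has positive probability. Thus (5) gives

$$
\mu_{j+1}\le\mathbb E_{g,\xi}\big\|\sqrt{P(g\xi)}-\sqrt{T_tP(g)}\big\|_F^2\le\Phi(P)-\Phi(T_tP)\le\mu_j/2 .
$$

The procedure therefore stops after at most $K$ rounds. Each round gives an identity $T_{(h+1)t}Q_j=R_j^2+Q_{j+1}$. Composing these identities yields (4) with $\tau\le KHt=\bar\tau$. Finally, $\mathbb E\|V_j\|_F^2=\mu_j\le2^{-j}N$. □

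We now define the matrix. Let $r\ge2$ and $L=2r-1$, and let $M\ge L$ be a prime. Let $\mathcal C\subset\mathbb F_M^L$ be the Reed–Solomon code consisting of the words $s$ with

$$
s_j=\sum_{\nu=1}^ra_\nu j^{\nu-1}\quad(j=1,\dots,L),\qquad a_1,\dots,a_r\in\mathbb F_M. \tag{6}
$$

It has $M^r$ words, and any $r$ positions of a word determine that word. Put $U=\{1,\dots,L\}\times\mathbb F_M$. For $g\in\{\pm1\}^U$ and $s\in\mathcal C$, write

$$
g_s=(g_{1,s_1},\dots,g_{L,s_L})\in\{\pm1\}^L .
$$

**Proposition 9.** *There is an absolute constant $C_0$ with the following property. If positive semidefinite matrices $A(g)$ and $B_s$ of order $N$ satisfy*

$$
|\operatorname{tr}A(g)B_s-f(g_s)|\le\frac1{8L^2}\qquad\text{for all }g\in\{\pm1\}^U,\ s\in\mathcal C,
$$

*then*

$$
N\ge\Big(\frac{M}{C_0r^3\log^2M}\Big)^r .
$$

**Proof.** We may assume $N\le M^r$. Restrict all matrices to the range of $\mathbb EA$, and apply mutually inverse congruences to the two families. This preserves the traces of the products and lets us assume $\mathbb EA=I$. Since $\mathbb Ef=L-1$, we then have

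$$
\|B_s\|\le\operatorname{tr}B_s\le L .
$$

Put $\Lambda=8L^4N$. Let $Q(g)=A(g)$ if $\operatorname{tr}A(g)\le\Lambda$, and $Q(g)=0$ otherwise. The second case has probability at most $1/(8L^4)$, and $0\le f\le L^2$. Therefore

$$
\mathbb EQ\preceq I,\qquad \mathbb E|\operatorname{tr}Q(g)B_s-f(g_s)|\le\frac1{4L^2}. \tag{7}
$$

Apply Lemma 8 with $\gamma=1/(4L^3)$ and $\bar\tau=1/(8L)$. Both $K$ and $H$ are $O(r\log M)$, so

$$
1/t=O(r^3\log^2M). \tag{8}
$$

Fix $s\in\mathcal C$ and put $D_s(g)=D(g_s)$, with $D$ from Proposition 2. The Fourier expansion of $f-(L-1)$ contains only terms of degree two. Hence

$$
\mathbb E[D\,T_\tau f]=L(1-e^{-2\tau})-1\le-\tfrac34 .
$$

By (7) and $|D|\le L^2$, we get $\mathbb E[D_s\operatorname{tr}B_sT_\tau Q]\le-\frac12$. The remainder $Q_*$ in (4) contributes at most $L^3\gamma=\frac14$ in absolute value. Consequently,

$$
\sum_j\mathbb E\big[D_s\operatorname{tr}B_sT_{\tau_j}(R_j^2)\big]\le-\tfrac14 . \tag{9}
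$$

Call a set $S\subset U$ *heavy for $s$* if it contains at least $r$ of the points $(1,s_1),\dots,(L,s_L)$. For a symmetric matrix function $R$, write $R=R'+R''$, where $R''$ consists of the Fourier terms that are heavy for $s$. Put $\|Y\|_s=\|B_s^{1/2}Y\|_F$.

When the other coordinates of $g$ are fixed, each entry of $R'$ has degree less than $r$ in $g_s$. Proposition 2 therefore gives $\mathbb E[D_s\|R'\|_s^2]\ge0$. We also have

$$
\big|\|R\|_s^2-\|R'\|_s^2\big|\le\|R''\|_s\,\|R+R'\|_s ,
$$

and Parseval's identity gives $\mathbb E\|R+R'\|_s^2\le4\,\mathbb E\|R\|_s^2$. It follows that

$$
\mathbb E[D_s\operatorname{tr}B_sR^2]\ge-2L^2\big(\mathbb E\|R''\|_s^2\big)^{1/2}\big(\mathbb E\|R\|_s^2\big)^{1/2}. \tag{10}
$$

Replacing $R(g)$ by $R(g\xi)$ changes only the signs of its Fourier coefficients, and so leaves the right side unchanged. Thus (10) remains valid with $T_{\tau_j}(R^2)$ in place of $R^2$ on the left.

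Define

$$
h_s=\sum_j\ \sum_{S\text{ heavy for }s}\|\hat R_j(S)\|_F^2 .
$$

Then $\sum_j\mathbb E\|R_j''\|_s^2\le Lh_s$. Taking means in (4) gives $\sum_j\mathbb E\|R_j\|_s^2\le\operatorname{tr}B_s\le L$. By (9), (10) and the Cauchy–Schwarz inequality, $2L^3\sqrt{h_s}\ge\frac14$. Hence

$$
h_s\ge\frac1{64L^6}\qquad\text{for every }s\in\mathcal C .
$$

Since $r$ positions determine a word, a set $S$ is heavy for at most $\binom{|S|}r$ words. Moreover,

$$
\binom{|S|}re^{-2t|S|}\le\frac{|S|^r}{r!}e^{-2t|S|}\le(2t)^{-r}.
$$

Summing over $s$ and using $R_j=T_tV_j$, we obtain

$$
\frac{M^r}{64L^6}\le\sum_sh_s\le\sum_j\sum_S\binom{|S|}re^{-2t|S|}\|\hat V_j(S)\|_F^2\le2N(2t)^{-r}.
$$

The claim follows from (8), since $(128L^6)^{1/r}$ is bounded. □

We turn to the second step. The following inequalities make a functional variable read $k$ digits of a scalar parameter $\vartheta\in[0,1]$. Let $M\ge2$ be any integer, and put

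$$
q=3M,\qquad\Gamma=(12M)^{k+1}.
$$

The unknowns are $y_l(a)\in[0,1]$ for $1\le l\le k$ and $\pi_{jl}(b,a)\in[0,1]$ for $1\le j<l\le k$, where $a,b\in\{0,\dots,q-1\}$. With a tolerance $x_0\ge0$, we require for all indices

$$
\sum_ay_l(a)\ge1-x_0, \tag{11}
$$

$$
\Big|\sum_b\pi_{jl}(b,a)-y_l(a)\Big|\le x_0,\qquad\sum_a\pi_{jl}(b,a)\le y_j(b)+x_0, \tag{12}
$$

$$
-x_0\le(\vartheta-aq^{-l})\,y_l(a)-\sum_{j<l}q^{-j}\sum_bb\,\pi_{jl}(b,a)\le q^{-l}y_l(a)+x_0. \tag{13}
$$

Here $y_l(a)$ is meant to indicate that the $l$th digit is $a$. The variable $\pi_{jl}(b,a)$ stands for the product $y_j(b)y_l(a)$, as in [18].

**Lemma 10.**

(a) *For every $\vartheta\in[0,1]$, the system (11)–(13) with $x_0=0$ has a solution in which each $y_l$ is the indicator of a single digit.*

(b) *Suppose that $\vartheta=\sum_{l=1}^ka_lq^{-l}+q^{-k}/2$, with integers $M\le a_l<2M$. Then every solution satisfies $y_l(a_l)\ge1-\Gamma x_0$ for all $l$.*

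**Proof.** For (a), choose digits such that $0\le\vartheta-\sum_{j\le l}a_jq^{-j}\le q^{-l}$ for every $l$. Let $y_l$ be the indicator of $a_l$, and put $\pi_{jl}(b,a)=y_j(b)y_l(a)$.

For (b), define

$$
e_l=\sum_a|a-a_l|\,y_l(a),\qquad \delta_{jl}(a)=\sum_bb\,\pi_{jl}(b,a)-a_jy_l(a).
$$

The first inequality of (12) gives $|\delta_{jl}(a)|\le\sum_b|b-a_j|\pi_{jl}(b,a)+qx_0$. Summing over $a$ and using the second inequality, we get

$$
\sum_a|\delta_{jl}(a)|\le e_j+2q^2x_0. \tag{14}
$$

By the choice of the digits,

$$
\vartheta-\sum_{j<l}a_jq^{-j}=q^{-l}(a_l+\rho_l)\qquad\text{with }\tfrac13\le\rho_l\le\tfrac23 .
$$

The middle expression of (13) thus equals $q^{-l}(a_l-a+\rho_l)y_l(a)-\sum_{j<l}q^{-j}\delta_{jl}(a)$. We use the left inequality of (13) when $a>a_l$ and the right one when $a<a_l$. In both cases,

$$
\tfrac13q^{-l}|a-a_l|\,y_l(a)\le x_0+\sum_{j<l}q^{-j}|\delta_{jl}(a)| .
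$$

Sum over $a$, and use (14) and $2q^2/(q-1)\le3q$. This gives

$$
q^{-l}e_l\le3\Big(4qx_0+\sum_{j<l}q^{-j}e_j\Big).
$$

By induction, $q^{-l}e_l\le3\cdot4^lqx_0$. Finally, (11) gives

$$
1-y_l(a_l)\le x_0+e_l\le(4q)^{k+1}x_0=\Gamma x_0. \qquad\square
$$

Each digit thus multiplies the number of distinguishable points by $M$ and the error by only $12M$. This is what preserves the exponent.

**Proposition 11.** *Let $r=pk\ge2$, and let $M\ge2r-1$ be a prime. There is a problem (1) satisfying Assumption 1, with $F$ diagonal, $d=\kappa=1$ and $\sigma=O(r^2M^2)$, such that every $\varepsilon$-approximation with*

$$
\varepsilon\le\varepsilon(M,k):=\frac1{6144\,r^5(12M)^{k+1}}
$$

*has a size $N$ satisfying*

$$
N+1\ge\Big(\frac M{C_0r^3\log^2M}\Big)^{pk}. \tag{15}
$$

**Proof.** Put $L=2r-1$. The vector $x$ consists of $x_0$ and the numbers $x_{ij}(b,b')$, where $1\le i<j\le L$ and $b,b'\in\mathbb F_M$. All other unknowns below are components of $\phi$. Every unknown lies in $[0,1]$.

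Impose a copy of (11)–(13) for each of $\theta_1,\dots,\theta_p$. Number the resulting digit vectors $y_1,\dots,y_r$. To evaluate the sums (6), introduce unknowns $z_{j,\nu}(b)$ for $1\le j\le L$, $0\le\nu\le r$ and $b\in\mathbb F_M$. Require

$$
z_{j,0}(0)\ge1-x_0,\qquad z_{j,\nu}(b+aj^{\nu-1})\ge z_{j,\nu-1}(b)+y_\nu(a)-1-x_0 \tag{16}
$$

for all $j$, $\nu\ge1$, $b\in\mathbb F_M$ and $0\le a<q$. The arguments of $z$ are taken modulo $M$. Finally, introduce unknowns $w_{ij}$ for $i<j$, and require, for all $b$ and $b'$,

$$
w_{ij}\ge x_{ij}(b,b')+z_{i,r}(b)+z_{j,r}(b')-2-x_0,\qquad\sum_{i<j}w_{ij}\le r(r-1)+x_0. \tag{17}
$$

Let $F$ be the diagonal matrix of the slacks of these inequalities, with each absolute value written as two inequalities. There are $O(r^2M^2)$ inequalities and unknowns. A parameter occurs only in (13), where it multiplies one unknown in $[0,1]$. Hence $d=1$, and Assumption 1(b) holds with $\kappa=1$.

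*Feasible points.* For $g\in\{\pm1\}^U$, define $x^g$ by

$$
x_0^g=0,\qquad x^g_{ij}(b,b')=\tfrac12(1-g_{i,b}\,g_{j,b'}).
$$

Since $4r(r-1)=L^2-1$, every $s\in\mathcal C$ satisfies

$$
4r(r-1)-4\sum_{i<j}x^g_{ij}(s_i,s_j)=f(g_s)\ge0. \tag{18}
$$

Given $\theta$, take the solutions of Lemma 10(a). Their digits, taken modulo $M$, define a word $s$ by (6). Let $z_{j,\nu}$ be the indicator of the $\nu$th partial sum of $s_j$, and put $w_{ij}=x^g_{ij}(s_i,s_j)$. Then (16) holds, and (17) holds by (18). Thus $x^g\in X$. Changing $x_0$ from $0$ to $1$ adds $I$ to $F$, which verifies Assumption 1(a).

*Valid inequalities.* Let $x\in X$ and $s\in\mathcal C$. The integers $M,\dots,2M-1$ represent all residues modulo $M$. We can therefore choose a parameter $\theta$ whose coordinates have the form in Lemma 10(b) and whose digits produce $s$. At this $\theta$, Lemma 10(b) and (16) give $z_{j,r}(s_j)\ge1-3r\Gamma x_0$. By (17),

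$$
w_{ij}\ge x_{ij}(s_i,s_j)-7r\Gamma x_0 .
$$

There are at most $2r^2$ pairs $i<j$. Summing over them shows that

$$
\ell_s(x):=4r(r-1)-4\sum_{i<j}x_{ij}(s_i,s_j)+60r^3\Gamma x_0\ge0\qquad\text{on }X .
$$

The linear part of $\ell_s$ has $1$-norm at most $W=64r^3\Gamma$. By (18), $\ell_s(x^g)=f(g_s)$.

*Factorization.* Let $\hat X$ be an $\varepsilon$-approximation of size $N$. By Definition 2, $\ell_s+W\varepsilon\ge0$ on $\hat X$. By the separation theorem, each $x^g$ has distance at most $\varepsilon$ from $\hat X$ in the maximum norm. Choose $\hat x^g\in\hat X$ with $\|\hat x^g-x^g\|_\infty\le2\varepsilon$. Then

$$
|\ell_s(\hat x^g)+W\varepsilon-f(g_s)|\le3W\varepsilon\le\frac1{32r^2}\le\frac1{8L^2}.
$$

Apply Proposition 1 to the points $\hat x^g$ and the functions $\ell_s+W\varepsilon$. Proposition 9 then gives (15). □

**Proof of Theorem 4.** Fix an integer $\beta>\max\{3,3p/\eta\}$. For each large $k$, choose a prime $M_k\in[k^\beta,2k^\beta]$ and put $\varepsilon_k=\varepsilon(M_k,k)$. Then

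$$
\log(1/\varepsilon_k)=(1+o(1))\,\beta k\log k .
$$

Given a small $\varepsilon$, let $k$ be the largest index with $\varepsilon_k\ge\varepsilon$. Since $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, the same asymptotic formula holds for $\log(1/\varepsilon)$.

The problem of Proposition 11 has $\sigma=O(k^{2\beta+2})$, which is at most $(\log(1/\varepsilon))^{2\beta+2}$ for small $\varepsilon$. By (15), the size of any $\varepsilon$-approximation satisfies

$$
\log N\ge(1-o(1))\,p(\beta-3)k\log k=\Big(p-\frac{3p}\beta-o(1)\Big)\log\frac1\varepsilon .
$$

Since $3p/\beta<\eta$, the theorem follows. □

**Remark.** The argument also applies to the single objective $x_0$. Regard the $x_{ij}(b,b')$ as data, which enter only the constant term of the constraint. Suppose that a scheme gives a sufficient condition in the form of Definition 1, jointly affine in its unknowns and these data. Suppose also that it minimizes $x_0$ within $\varepsilon\le\varepsilon(M,k)$ for all data in $[0,1]$. Appending the bounds on the data gives a subset of $X$ that comes within $2\varepsilon$ of every $x^g$. This is all that the factorization step uses, so (15) holds with $N+2n$ in place of $N$.

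### 3.4 Proofs of the complementary theorems

For Theorem 6 we use the following cellular form of the Yomdin–Gromov lemma.

**Proposition 12.** [2] *Every bounded semialgebraic set in $\mathbb R^e$ is the union of the images of finitely many $C^2$ maps with bounded derivatives up to order two. Each map is defined on a product of $e$ factors equal to $(0,1)$ or $\{0\}$, and its $i$th component depends only on the first $i$ variables.*

**Proof of Theorem 6.** Write $F=F_0(\theta)+\sum_ix_iF_i(\theta)+\sum_jy_jE_j(\theta)$. For $Z\succeq0$ with $\operatorname{tr}Z=1$, put

$$
\lambda_0=\operatorname{tr}ZF_0(\theta)+\sum_j\max\{0,\operatorname{tr}ZE_j(\theta)\},\qquad\lambda_i=\operatorname{tr}ZF_i(\theta)\quad(i=1,\dots,n).
$$

The resulting points $(\theta,\lambda)$ with $\theta\in\Theta$ form a compact semialgebraic set $\mathcal K$. By the minimax theorem,

$$
\max_{y\in[0,1]^{n_\phi}}\lambda_{\min}\big(F(x,y,\theta)\big)=\min_{\lambda:\,(\theta,\lambda)\in\mathcal K}\Big(\lambda_0+\sum_i\lambda_ix_i\Big). \tag{19}
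$$

Apply Proposition 12 to $\mathcal K$, with the coordinates of $\theta$ listed first. Each map has the form $(u,v)\mapsto(\theta(u),\lambda(u,v))$, where $u$ has at most $p$ components. It extends to the closed cube with Lipschitz first derivatives, and the extension has values in $\mathcal K$. For each map, take the points $\theta(u)$ with $u$ in the grid of spacing $1/H$ on the closed cube, where $H$ is a positive integer. Use all these $O(H^p)$ points in (3).

Let $x\in\hat X$. By (19), the function $\lambda_0(u,v)+\sum_i\lambda_i(u,v)x_i$ is at least $\varepsilon$ at every grid point $u$, for every $v$. It differs from its multilinear interpolant in $u$ by at most $C/H^2$, where $C$ is independent of $v$ and of $x\in[0,1]^n$. Take $H=\lceil\sqrt{C/\varepsilon}\rceil$. The function is then nonnegative everywhere, and (19) gives $x\in X$. As in the proof of Proposition 3, $\hat X$ is an $\varepsilon$-approximation. Its size is $O(\varepsilon^{-p/2})$. □

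**Proof of Theorem 7.** Fix an integer $w$ with $(1+4/w)(1-\eta/p)<1$, and put $M=2^w$. Given a formula with $v$ variables and $J\ge1$ clauses, put $k=\lceil v/(pw)\rceil$. Divide the variables into $pk$ groups of at most $w$ variables. A digit, taken modulo $M$, encodes an assignment to one group.

Impose (11)–(13) for each parameter, and number the digit vectors $y_1,\dots,y_{pk}$. Introduce functional variables $u_1,\dots,u_J\in[0,1]$, one for each clause, and require

$$
\sum_ju_j\ge1-2x_0,\qquad u_j+y_\nu(a)\le1+x_0 .
$$

The second inequality is imposed whenever the assignment encoded by $a$ to group $\nu$ satisfies clause $j$. Minimize $x_0\in[0,1]$. Taking $x_0=1$, $u=0$ and the solutions of Lemma 10(a) verifies Assumption 1, with $\kappa=1$. The input length is polynomial in the length of the formula.

Suppose that the formula is unsatisfiable. For each $\theta$, use Lemma 10(a), and let $u$ indicate a clause falsified by the encoded assignment. This shows that the optimal value is $0$.

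Suppose that the formula is satisfiable. Choose $\theta$ as in Lemma 10(b), with digits that encode a satisfying assignment. Then $u_j\le(\Gamma+1)x_0$ for every $j$. Hence the optimal value is at least $1/(4J\Gamma)$.

Accuracy $\varepsilon=1/(12J\Gamma)$ distinguishes the two cases. Since

$$
\Gamma^{p-\eta}=O\big(2^{(1+4/w)(1-\eta/p)v}\big),
$$

an algorithm with the stated running time would contradict SETH. □

## 4. EXAMPLE

Consider a single parameter, $p=1$. In Proposition 11, fix $k\ge2$ and let $M$ grow. The problem has $\sigma=O(M^2)$, and $\varepsilon(M,k)$ has order $M^{-(k+1)}$. Every approximation with this error has size at least a constant times $M^k/(\log M)^{2k}$.

One might hope for a second-order scheme, which uses $O(\varepsilon^{-1/2})$ subintervals and, say, matrix inequalities of total order $O(\sigma^3)$ on each. On these problems its size would be $O(M^{6+(k+1)/2})$. For $k=14$ this is $O(M^{13.5})$, whereas the lower bound has order $M^{14}/(\log M)^{28}$. No such scheme exists, whatever basis functions and certificates it uses.

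Table 1 summarizes the results for general $p$ when $F$ is affine in $\theta$.

**Table 1.** Sizes of $\varepsilon$-approximations under Assumption 1, for $d=1$

| Setting | Sufficient size | Optimal exponent of $1/\varepsilon$ |
|---|---|---|
| No functional variable | $2n+2^pm$ (exact) | $0$ |
| Functional variable, size polynomial in $\sigma$ | $2n+(m+2n_\phi)\lceil\kappa/(2\varepsilon)\rceil^p$ | exactly $p$ |
| Functional variable, one fixed problem | $C_F\,\varepsilon^{-p/2}$ | at most $p/2$ |

## 5. CONCLUSION

We have determined the worst-case exponent in the tradeoff between size and error for bounded, strictly feasible robust SDPs with functional variables. Among semidefinite approximations that are independent of the objective and polynomial in the size and the condition number of the problem, the exponent equals the number of parameters. Uniform division of the parameter region attains it. Under SETH, deterministic adaptive algorithms cannot improve it.

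Two questions remain open. We have not determined whether $p/2$ is the best exponent for fixed problems. Our lower bound also does not apply to every structured subclass, and it would be useful to find the optimal exponent for robust $H_\infty$ analysis.
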